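\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\D}{\mathcal{D}}

\title{A Sharp Threshold for Local Recoloring of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs of rapid mixing for $k$-colorings of the random graph $G(n,d/n)$ typically go through a block dynamics. We determine how many colors a dynamics with blocks of sublinear size needs in order to be ergodic. Fix $\eps>0$, let $d$ be a sufficiently large constant, and put $\ell=\ln d-\ln\ln d+\ln 2-1$. If $\ell+\eps\le d/k\le\frac32\ln d$, then with high probability the graph has exponentially many colorings that are pairwise separated by linear energy barriers. Hence no Markov chain on the colorings that changes $o(n)$ vertices per step is ergodic. If $d/k\le \ell-\eps$, then with high probability the dynamics whose (overlapping) blocks are the single vertices and the induced cycles of length at most $n^{1-\eta}$ is ergodic, for some $\eta=\eta(d)>0$. We do not bound its mixing time.

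Earlier work placed this transition between $d/k\approx\ln d-5\ln\ln d$ (Anastos and Frieze) and $d/k\approx\ln d+1$ (Molloy). Our result shows that it occurs strictly inside the non-reconstruction region, where colorings can be sampled approximately in polynomial time by other means.
\end{abstract}

\section{Introduction}

The most common way to sample from a Gibbs distribution is to run a Markov chain that updates a few variables at a time. Proper colorings of the sparse random graph $G(n,d/n)$ are a basic test case for such chains, and a long line of work has lowered the number of colors for which they succeed. In this paper we ask where this line of work has to stop.

Let $G=(V,E)$ be a graph on $n$ vertices. A \emph{labeling} is any map $V\to[k]$, a \emph{flaw} is a monochromatic edge, and a \emph{coloring} is a labeling without flaws. A \emph{block dynamics} is specified by a family of subsets of $V$. A step picks one of these blocks at random and resamples its colors uniformly, given the colors elsewhere. When the blocks are the single vertices we get the \emph{Glauber dynamics}. The dynamics is \emph{ergodic} if it can move from any coloring to any other. Otherwise it does not converge to the uniform distribution.

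For $G(n,d/n)$, Mossel and Sly \cite{MS} proved that the Glauber dynamics mixes rapidly with a number of colors that depends only on $d$, and Efthymiou \cite{Ef} made this number linear in $d$. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda \cite{EHSV}, whose paper is our starting point, reached $k\ge(1.763\ldots+\eps)d$ for large $d$. They analyze a dynamics whose blocks are trees or unicyclic graphs of sublinear size. Recently Li and Yang \cite{LY} and Schiller \cite{Sch} lowered the requirement to $(1+\eps)d$ and $d+d^{1/2+\eps}$ colors, respectively.

The authors of \cite{EHSV} suggest that some form of sampling may remain possible down to the clustering threshold $k\approx d/\ln d$. Statistical physics identifies this threshold with the onset of reconstruction \cite{KMRSZ}. To compare the finer results, we express them through the ratio $d/k$. Sly \cite{Sly} proved non-reconstruction on the Poisson tree for $d/k\le\ln d+1-\ln2-o_d(1)$. Galanis and Zhang \cite{GZ} gave a polynomial time approximate sampler, based on inserting the edges one at a time, for large $d$ and $d/k\le\ln d$. It is natural to hope that a block dynamics with well chosen blocks covers the same range.

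The known obstructions leave room for this hope, since they concern typical colorings. Achlioptas and Coja-Oghlan \cite{ACO} showed that these shatter into well separated clusters when $(1+\eps)\ln d\le d/k\le(2-\eps)\ln d$. Molloy \cite{Mol} showed that they acquire frozen vertices at $d/k=\ln d+1+o_d(1)$. In the other direction, Anastos and Frieze \cite{AF}, building on \cite{DFFV,AFP}, proved that the Glauber dynamics is ergodic for $d/k\le\ln d-5\ln\ln d-o_d(1)$.

We show that all local chains fail before reconstruction sets in, and we find the point at which this happens. Throughout,
\[
\ell=\ln d-\ln\ln d+\ln 2-1 .
\]
Call two colorings \emph{$\delta$-separated} if every sequence of labelings that leads from one to the other, changing at most $\delta n$ vertices per step, contains a labeling with more than $\delta n$ flaws.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $d_0$ such that the following holds for $d>d_0$ and every integer $k$ with $\ell+\eps\le d/k\le\frac32\ln d$. There is $\delta=\delta(\eps,d)>0$ such that, with probability $1-o(1)$, the graph $G(n,d/n)$ has at least $2^n$ pairwise $\delta$-separated $k$-colorings.
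\end{theorem}

In this range no block dynamics with blocks of at most $\delta n$ vertices is ergodic, however the blocks are chosen. Allowing $o(n)$ flaws does not help. In particular, for $d/\ln d\le k\le d/(\ell+\eps)$ the sampler of \cite{GZ} works while every local chain fails. The upper limit $\frac32\ln d$ is a convenient cutoff inside the region treated in \cite{ACO}.

The condition $d/k\ge \ell+\eps$ is best possible, including the additive constant.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is $d_0$ such that the following holds for $d>d_0$ and every integer $k$ with $d/k\le\ell-\eps$. There is $\eta=\eta(d)>0$ such that, with probability $1-o(1)$, any two $k$-colorings of $G(n,d/n)$ are joined by
\begin{enumerate}
\item a sequence of colorings in which each step recolors one vertex or one induced cycle of length at most $n^{1-\eta}$, and
\item a sequence of labelings with at most one flaw in which each step changes one vertex.
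\end{enumerate}
\end{theorem}

Thus the largest energy barrier between two colorings jumps from at most $1$ to $\Omega(n)$ at $d=k\ln(2k/e)+o(k)$. Unicyclic blocks already attain this threshold, although ours, unlike those of \cite{EHSV}, overlap. Theorem \ref{thm:upper} makes no claim about mixing times or about the Glauber dynamics itself.

Here is the intuition behind the constant. Say that $v$ \emph{depends} on $u$ if $u$ is the only neighbor of $v$ that has the color of $u$. The colors on a cycle of dependencies can be rotated, so a coloring that resists local moves should have nearly acyclic dependencies. To arrange this, stack the color classes, and ask that every vertex have two neighbors in each class above it. A class of $cn/d\approx n/k$ vertices can be chosen in about $\exp(\frac{n}{2k}\ln k)$ ways. If $tn$ vertices lie below it, then it serves all of them twice with probability about $\exp(-tn\,ce^{-c})$. So we need $c\ge\ln(2kt)$. The average of $c$ over the classes is $d/k$, and $\int_0^1\ln(2kt)\,dt=\ln(2k/e)=\ell+o_d(1)$.

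For Theorem \ref{thm:lower} we split the colors into many small palettes, which reduces the construction to separate second moment problems. As in Frieze \cite{Fr}, we strengthen the second moment bound by concentration, and as in \cite{ACO}, we then pass to a planted model. Rigidity is certified by a variant of the whitening process (see \cite{Mol,BDSZ}). That atypical frozen solutions can precede typical ones was predicted non-rigorously, for hypergraph bicoloring, in \cite{BDSZ}.

For Theorem \ref{thm:upper} we follow the scheme of \cite{AFP,AF}: free one color, use it to install one class of a target coloring, and repeat. The new work lies in freeing a color. Shifting colors along an auxiliary digraph is familiar from equitable coloring \cite{KK}. Here we must find a directed cycle that has no chord in $G$, for an arbitrary coloring, and we do so by a random sparsification.

\medskip\noindent
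{\bf Outline of paper.}
Section \ref{sec:facts} collects facts about the random graph. Section \ref{sec:lower} describes the construction and proves Theorem \ref{thm:lower}. Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Three probabilistic estimates are deferred to the appendix.

\medskip\noindent
{\bf Notation.}
We assume $\eps\le1$, that $d$ is large in terms of $\eps$, and that $n$ is large in terms of $d$. The symbols $o(\cdot)$ and $\Omega(n)$, and the abbreviation w.h.p., refer to $n\to\infty$. A term $o_d(1)$ tends to zero as $d\to\infty$. Constants in $O(\cdot)$ depend only on $\eps$. We write $\Po(y)$ for a vector of independent Poisson variables with mean vector $y$, and
\[
D(y\|\bar y)=\textstyle\sum_j\big(y_j\ln(y_j/\bar y_j)-y_j+\bar y_j\big).
\]
Each summand is at least $(y_j-\bar y_j)^2/(2\max\{y_j,\bar y_j\})$. For a distribution $\rho$ on $[q]^2$ with uniform marginals, $I(\rho)=\sum_{a,b}\rho_{ab}\ln(q^2\rho_{ab})$.

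\section{Some remarks about the random graph}\label{sec:facts}

Let $g=\ln n/(2\ln d)$. The following standard properties hold w.h.p.\ for $G\sim G(n,d/n)$.
\begin{itemize}
\item[(P1)] For each fixed $\zeta>0$ there is $\theta=\theta(\zeta,d)>0$ such that every set $S$ of at most $\theta n$ vertices spans at most $(1+\zeta)|S|$ edges.
\item[(P2)] Every set $S$ of at most $n/\ln^3d$ vertices spans at most $10|S|d/\ln^3d$ edges.
\item[(P3)] There are at most $dn$ edges. At most $n/d$ vertices have degree above $2d$ or lie on a cycle shorter than $g$.
\end{itemize}

We compute in the multigraph $\GG$ in which each pair of distinct vertices is joined by an independent $\Po(d/n)$ number of edges. It is simple with probability bounded away from zero. Given this, its law is $G(n,d/(n+d))$, which is within variation distance $o(1)$ of $G(n,d/n)$. So whatever holds w.h.p.\ for $\GG$ holds w.h.p.\ for $G$. In $\GG$ we count neighbors with multiplicity.

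\begin{theorem}[\cite{AN,BCE}]\label{thm:cited}
Let $q\ge3$.
\begin{enumerate}
\item Every distribution $\rho$ on $[q]^2$ with uniform marginals satisfies
\[
(q-1)\ln(q-1)\cdot\ln\frac{1-2/q+\|\rho\|_2^2}{(1-1/q)^2}\le I(\rho).
\]
\item For fixed $0<\bar d<2(q-1)\ln(q-1)$, w.h.p.\ $G(n,(\bar d+o(1))/n)$ has at least $e^{-o(n)}q^n(1-1/q)^{\bar dn/2}$ balanced $q$-colorings. Balanced means that all classes have size $n/q+o(n)$.
\end{enumerate}
\end{theorem}

Part 1 is the inequality of Achlioptas and Naor. Part 2 follows from \cite[Theorem 1.1]{BCE} and monotonicity in the number of edges, since unbalanced colorings are negligible by the first moment. Parallel edges do not affect colorings, so it holds for the multigraph too.

The next lemma lets us treat the neighborhoods of different vertices as independent.

\begin{lemma}\label{lem:decouple}
Let $P_1,P_2,\dots$ be a bounded number of disjoint nonempty vertex sets, and let $\bar y_j=d|P_j|/n$. The \emph{profile} $N_v$ of a vertex $v$ in their union lists its numbers of neighbors in $P_1,P_2,\dots$ in $\GG$. Let $m$ be a symmetric matrix with zero diagonal and integer entries in $[0,dn]$, and let $y_i=(m_{ij}/|P_i|)_j$. Let $\mathcal E_m$ be the event that each $P_i$ is independent and that $m_{ij}$ edges join $P_i$ to $P_j$. Then every nonnegative function $F$ of the profiles satisfies
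\[
\E\big[F(N)\mathbf 1\{\mathcal E_m\}\big]\le \exp\Big(o(n)-\tfrac12\sum_i|P_i|\,D(y_i\|\bar y)\Big)\,\E[F(\tilde N)],
\]
where the $\tilde N_v$ are independent and $\tilde N_v\sim\Po(y_i)$ for $v\in P_i$.
\end{lemma}

\begin{proof}
The set $P_i$ is independent with probability $e^{-(|P_i|-1)\bar y_i/2}$. There are $m_{ij}$ edges between $P_i$ and $P_j$ with probability at most $\exp(-|P_i|D(y_{ij}\|\bar y_j))$, an expression that is symmetric in $i$ and $j$. Given $\mathcal E_m$, the endpoints of these edges are independent and uniform in their sets. So $N$ is distributed as $\tilde N$ conditioned on $\sum_{v\in P_i}\tilde N_v(j)=m_{ij}$ for all $i,j$. This event has probability at least an inverse polynomial in $n$.
\end{proof}

\section{Lower Bound for Block Dynamics - Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{A weighting scheme for colorings}

Fix an integer $H$ with $\frac1H\ln(H!/H^H)\le-1+\eps/4$, and let $L=H\lceil e^{\sqrt{\ln d}}\rceil$. Thus $L$ exceeds every fixed power of $\ln d$, while $L=d^{o_d(1)}$. Split $[k]$ into \emph{palettes} $Q_1,\dots,Q_L$ whose sizes $q_i$ differ by at most one. The \emph{tier} of palette $i$, and of its colors, is $h(i)=\lceil iH/L\rceil$. Put
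\[
c_i=\ln\big(2k\,h(i)/H\big)+\kappa,\qquad\text{where $\kappa$ is determined by }\textstyle\sum_iq_ic_i=d .
\]
The assumption on $k$ gives $\ln k\le\ln d-\ln\ln d+o_d(1)$. With the choice of $H$, we get
\[
\kappa\ge\eps/2,\qquad c_i=d/k+O(1),\qquad \ln q_i=(1-o_d(1))\ln d,\qquad ke^{-c_i}=\frac{He^{-\kappa}}{2h(i)}.
\]
Let $\gamma=\eps/20$. Then
\begin{equation}\label{eq:slack}
\frac{c_i}{2\ln q_i}\big(1+(1+3\gamma)e^{-\kappa}\big)\le1-\eps/10 .
\end{equation}
Indeed, for $\kappa\le3$ the two factors are at most $1/2+o_d(1)$ and $2-\eps/4$. For $\kappa>3$ they are at most $0.76$ and $1.06$.

Before exposing the graph, split $V$ into \emph{groups} $V_i$ with $|V_i|=q_ic_in/d\pm1$. Let $\Omega_i$ be the set of balanced colorings of $\GG[V_i]$ with palette $Q_i$. For $v\in V_{i'}$ and $i\ne i'$, the \emph{demand} $r(v,i)$ is $2$ if $h(i)\ge h(i')$, and $1$ otherwise. We want $v$ to have at least $r(v,i)$ neighbors of every color in $Q_i$, and we encourage this by weights.

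Fix $v$ and $i$, and write $r=r(v,i)$. For $x\in\mathbb N^{Q_i}$, let $f(x)=1$ if some coordinate of $x$ is less than $r$, and $f(x)=0$ otherwise. Let $j$ be the sum of the coordinates of $x$, and let $p_j$ be the mean of $f$ under the uniform multinomial law with $j$ trials. Call $j$ \emph{typical} if $|j-c_iq_i|\le q_i^{2/3}$. Define
\[
w_{v,i}(x)=\frac{1-(1-1/L)f(x)}{1-(1-1/L)p_j}\quad\text{if $j$ is typical},\qquad w_{v,i}(x)=1\quad\text{otherwise}.
\]
Let $\varphi_{v,i}=q_ic_i^{r-1}e^{-c_i}$. For typical $j$, a union bound gives $p_j\le(1+o_d(1))\varphi_{v,i}=O(L^{-1}\ln d)$. Hence $1/L\le w_{v,i}\le2$. At most $(h(i)/H+o_d(1))n$ vertices have demand $2$ on palette $i$, and $|V_i|=(1+o_d(1))q_in/k$. Therefore
\begin{equation}\label{eq:cost}
\sum_{v\notin V_i}\varphi_{v,i}\le(1+o_d(1))\,\tfrac12c_ie^{-\kappa}|V_i| .
\end{equation}

For $\sigma_i:V_i\to Q_i$, let $W_i(\sigma_i)=\prod_{v\notin V_i}w_{v,i}(x_v)$, where $x_v$ counts the neighbors of $v$ of each color in $Q_i$. Let
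\[
Z_i=\sum_{\sigma_i\in\Omega_i}W_i(\sigma_i),\qquad A_i=q_i^{|V_i|}(1-1/q_i)^{q_ic_i|V_i|/2}.
\]

\begin{proposition}\label{prop:Z}
W.h.p.\ $Z_i\ge e^{-o(n)}A_i$ for every $i$.
\end{proposition}

We prove Proposition \ref{prop:Z} in Appendix \ref{app:Z}.

The palettes are disjoint, so any choice of $\sigma_i\in\Omega_i$ for all $i$ is a $k$-coloring $\sigma$ of $\GG$. Give it probability $\mu(\sigma)=\prod_iW_i(\sigma_i)/Z_i$. By \eqref{eq:cost} we have $\ln W_i\le(1+o_d(1))\frac12c_ie^{-\kappa}|V_i|$. Proposition \ref{prop:Z} and \eqref{eq:slack} then show that w.h.p.
\begin{equation}\label{eq:atom}
\max_\sigma\mu(\sigma)\le k^{-\eps n/20}.
\end{equation}

\subsection{Ranks}

Let $R=2H$. Given a coloring $\sigma$, we assign to each directed edge $u\to v$ a \emph{rank} $\rk_t(u\to v)\in\{0,\dots,R\}$ at each time $t\ge0$. The edge is \emph{live} if its rank is less than $R$, and \emph{dead} otherwise. Informally, $u\to v$ is live if the color of $u$ is held in place without the help of $v$.

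All ranks are $0$ at time $0$. If $\deg(u)>2d$, then $\rk_{t+1}(u\to v)=R$. Otherwise, for each color $b\ne\sigma(u)$, consider the edges $w\to u$ with $\sigma(w)=b$, other than the reverse of $u\to v$. The \emph{score} of $b$ is
\[
\begin{cases}
0&\text{if at least two of them are live at time $t$,}\\
1+\rk_t(w\to u)&\text{if $w\to u$ is the only live one,}\\
R&\text{if none is live,}
\end{cases}
\]
and $\rk_{t+1}(u\to v)$ is the largest score. This rule is monotone, so ranks do not decrease with $t$. Let $F_t$ be the set of tails of the edges that are live at time $t$. Let $X_t$ be the set of tails of the edges with $\rk_{t+1}\ne\rk_t$.

\begin{proposition}\label{prop:live}
For every fixed $t\ge1$, with probability $1-o(1)$ over $\GG$ and $\sigma\sim\mu$, we have $|F_t|\ge(1-L^{-1/3})n$.
\end{proposition}

We prove Proposition \ref{prop:live} in Appendix \ref{app:live}. The next lemma, which is deterministic, turns ranks into a barrier.

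\begin{lemma}\label{lem:gap}
Let $\sigma$ be a coloring of a simple graph, let $t\ge1$, and let $C=(2d)^{2R+1}$. Let $\tau$ be a labeling with $\phi$ flaws, and let $T=\{u\in F_t:\tau(u)\ne\sigma(u)\}$. If every $S\subseteq T$ spans at most $(1+\frac1{4C})|S|$ edges, then $|T|\le6C(|X_t|+2\phi)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\theta\le1/d$ from (P1) with $\zeta=1/(4C)$. Let $\delta=\theta/(40C)$ and $t_0=\lceil2dR/\delta\rceil$. Call a coloring \emph{rigid} if $|F_{t_0}|\ge(1-L^{-1/3})n$. By Proposition \ref{prop:live} and \eqref{eq:atom}, w.h.p.\ $\GG$ has at least $k^{\eps n/20}/2$ rigid colorings. Hence so does $G$.

Let $\sigma$ be a rigid coloring of $G$. There are at most $2dn$ directed edges, and each changes rank at most $R$ times. So some $1\le t\le t_0$ has $|X_t|\le\delta n$, and $F_t\supseteq F_{t_0}$.

Consider a sequence of labelings that starts at $\sigma$, changes at most $\delta n$ vertices per step, and never has more than $\delta n$ flaws. The size of the set $T$ from Lemma \ref{lem:gap} starts at $0$ and changes by at most $\delta n$ per step. By the lemma, it never lies in $(18C\delta n,40C\delta n]$. Hence it stays below $\theta n$.

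It follows that a coloring which is not $\delta$-separated from $\sigma$ differs from $\sigma$ on at most $(L^{-1/3}+1/d)n$ vertices. There are at most $k^{o_d(1)n}$ such colorings. Choosing rigid colorings greedily, we obtain $k^{(\eps/20-o_d(1))n}\ge2^n$ that are pairwise $\delta$-separated.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

Let $X$ consist of the vertices of $T$ that lie in $X_t$ or on a flaw. Call $u\to v$ \emph{marked} if it is live at time $t$ and $u\in T$. Every vertex of $T$ is the tail of a marked edge.

Suppose that $u\to v$ is marked and $u\notin X$, so that it has the same rank at times $t$ and $t+1$. Its \emph{predecessors} are the live edges $w\to u$ with $w\ne v$ and $\sigma(w)=\tau(u)$. They are marked, because $uw$ is not a flaw and so $\tau(w)\ne\sigma(w)$. By the rule for ranks, applied to the color $\tau(u)$, there is either a single predecessor of smaller rank, or there are at least two. In the second case we say that the edge \emph{branches}. Thus, following predecessors from any marked edge, in fewer than $R$ steps we meet an edge that branches or has its tail in $X$.

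Let $T'$ be the largest subset of $T$ in which every vertex outside $X$ has at least two neighbors. Let $Y$ consist of $X$ and the vertices of degree at least three in $G[T']$. We claim that every $u\in T$ is within distance $2R$ of $Y$ in $G[T]$.

Follow predecessors from a marked edge with tail $u$. Unless we reach $X$, we reach a branching edge $e$. Let $S$ be the set of tails of $e$ and of all its iterated predecessors. Every vertex of $S\setminus X$ has two neighbors in $S$, so $S\subseteq T'$. Now continue from a predecessor of $e$. Within $R$ more steps we reach $X$ or a branching edge whose head is in $S$. The tail of that edge has three neighbors in $S$. This proves the claim.

Vertices of $T$ have degree at most $2d$, so $|T|\le C|Y|$. Moreover, $\sum_{v\in T'}(\deg_{T'}(v)-2)\le|T|/(2C)$, and only vertices of $X$ give negative terms. Hence $|Y|\le|T|/(2C)+3|X|$, and $|T|\le6C|X|$. \qed

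\section{Utilizing Cycles - Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Rotations and stable colorings}

In this section and in Appendix \ref{app:count}, let
\[
k_0=\Big\lceil\frac d{\ell-\eps/2}\Big\rceil,\qquad M=\Big\lfloor\frac{\ln d}{\sqrt{\ln\ln d}}\Big\rfloor,\qquad\Lambda=\ln^{0.01}d,\qquad\eta=\frac{\ln M}{40\ln d}.
\]
Then $d/\ln d\le k_0=(1+o_d(1))d/\ln d$ and $k-k_0\ge\eps d/(3\ln^2d)$.

Given a coloring $\sigma$, the pair $(v,u)$ is an \emph{arc} if $u$ is the only neighbor of $v$ with color $\sigma(u)$. Let $v_1,\dots,v_m$, with $3\le m\le n^{1-\eta}$, be a directed cycle of arcs that is induced in $G$. A \emph{rotation} gives each $v_i$ the color $\sigma(v_{i+1})$, and the result is again a coloring. If we perform the changes in order, then after $i<m$ of them the only flaw is $v_iv_{i+1}$. So part 2 of Theorem \ref{thm:upper} follows once we prove part 1 using rotations.

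A \emph{move} is a rotation or a proper recoloring of one vertex. A color class is \emph{large} if it has more than $\frac32n(\ln d)/d$ vertices.

\begin{definition}
A coloring is \emph{$s$-stable} if its classes $1,\dots,s$ are large, and no sequence of moves that leaves these classes unchanged decreases $\sum_v\sigma(v)$.
\end{definition}

\begin{proposition}\label{prop:stable}
W.h.p., for every $s\ge0$ and every $s$-stable coloring of $G$, at most $n/\ln^3d$ vertices have a color greater than $k_0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:cited}, w.h.p.\ $G$ has a balanced coloring with $q=\lceil0.6d/\ln d\rceil$ classes $I_1,\dots,I_q$. All of them are large. The steps allowed in the theorem can be reversed, so it suffices to reach this coloring from any other.

Suppose that the first $s<q$ classes of the current coloring are $I_1,\dots,I_s$. Decrease $\sum_v\sigma(v)$ until the coloring is $s$-stable, and let $S$ be the set of vertices with color greater than $k_0$. By Proposition \ref{prop:stable} and (P2), the graph $G[S]$ is $\Delta$-degenerate for some $\Delta\le20d/\ln^3d\le k-k_0-2$.

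With at least $\Delta+2$ colors, the colorings of a $\Delta$-degenerate graph are connected by single vertex moves \cite{DFFV}. So we can recolor $S$, using only the colors $k_0+1,\dots,k$, until color $k$ is unused. Now move class $s+1$ to color $k$, and then give color $s+1$ to $I_{s+1}$, one vertex at a time. Induction on $s$ completes the proof.
\end{proof}

The proof of Proposition \ref{prop:stable} uses two lemmas. The first finds cycles to rotate. It is deterministic, and we prove it in Section \ref{sec:cycle}.

\begin{lemma}\label{lem:cycle}
Let $G'$ be a graph with at most $n$ vertices, maximum degree at most $2d$ and girth at least $g$. Let $\D$ be an orientation of a nonempty subgraph of $G'$, with all out-degrees at least $M$ and all in- and out-degrees at most $M^{1.1}$. Then $\D$ has a directed cycle of length at most $n^{1-\eta}$ that is induced in $G'$.
\end{lemma}

The second lemma restricts the colorings whose arcs are nearly acyclic. For a coloring $\sigma$ and $a\le k_0$, let $U_a=\sigma^{-1}(a)$ and $c_a=d|U_a|/n$. Call $a$ \emph{medium} if $\frac12\ln d\le c_a\le\frac32\ln d$. Let
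\[
\omega_a=\min\{c_ae^{-c_a},\ \Lambda(\ln d)/k_0\}\quad\text{for medium $a$},\qquad\omega_a=0\quad\text{otherwise}.
\]
To control degrees we thin out the arcs. Let $\xi_{v,a}$, for $v\in V$ and $a\le k_0$, be uniform on $[0,1]$, independent of each other and of the graph. An arc $(v,u)$ is \emph{active} if $a=\sigma(u)$ is medium and $\xi_{v,a}\le\omega_a/(c_ae^{-c_a})$.

An \emph{ordering} is a bijection $\pi:V\to\{1/n,2/n,\dots,1\}$. The \emph{level} of $v$ is $\lceil\pi(v)\ln d\rceil$, and $t_a$ is the mean of $\pi$ on $U_a$.

\begin{definition}\label{def:good}
An ordering is \emph{good} for $\sigma$ if there is a set $B$ of at most $n/\Lambda^2$ vertices, including all those with color greater than $k_0$, such that each $v\notin B$ satisfies one of the following:
\begin{enumerate}
\item $v$ is the tail of more than $\Lambda^2\ln d$ active arcs;
\item at most $3M$ active arcs lead from $v$ to vertices outside $B$ of higher level.
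\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:count}
W.h.p.\ over $G$ and $\xi$, every coloring and every ordering that is good for it satisfy $\sum_a\omega_at_a\le(\frac12+o_d(1))\ln d$.
\end{lemma}

We prove Lemma \ref{lem:count} in Appendix \ref{app:count}.

\subsection{Proof of Proposition \ref{prop:stable}}

Suppose that $\sigma$ is $s$-stable and that more than $n/\ln^3d$ vertices have a color greater than $k_0$. Let $\lambda_a=k_0e^{-c_a}$. Since $\sum_{a\le k_0}c_a\le d$, we have
\begin{equation}\label{eq:geo}
\frac1{k_0}\sum_{a\le k_0}\ln\lambda_a\ \ge\ \ln k_0-\frac d{k_0}\ \ge\ 1-\ln2+\frac\eps2 .
\end{equation}
We will contradict this inequality.

\paragraph{A first bound on the classes.}
By stability, each vertex with color greater than $k_0$ has a neighbor in every class $U_a$, $a\le k_0$, that is not large. For fixed sets $U_1,\dots,U_{k_0}$, this has probability at most $\exp(-n\ln^{-3}d\sum e^{-c_a})$ in $\GG$, where the sum is over the classes that are not large. There are at most $d^n$ choices of the sets, and the large classes have $\sum e^{-c_a}\le1$. So w.h.p.\ every $\sigma$ under consideration satisfies
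\begin{equation}\label{eq:arith}
\frac1{k_0}\sum_{a\le k_0}\lambda_a=\sum_{a\le k_0}e^{-c_a}\le\ln^5d .
\end{equation}
By Jensen's inequality, the mean of the $c_a$ is at least $\ln d-6\ln\ln d$. Hence only $O(n\ln\ln d/\ln d)$ vertices have a color greater than $k_0$.

\paragraph{There is a good ordering.}
Call an arc $(v,u)$, active or not, \emph{improving} if $\sigma(v)>\sigma(u)$. An improving arc is \emph{lonely} if at most two improving arcs have the same head as it, itself included. There are at most $2n$ lonely arcs. \emph{Keep} the active arcs whose tail has at most $\Lambda^2\ln d$ active arcs. Let $B$ consist of
\begin{itemize}
\item the vertices with color greater than $k_0$, and the exceptional vertices in (P3);
\item the heads of more than $\Lambda^5\ln d$ kept arcs, of which there are at most $n/\Lambda^3$;
\item the tails of more than $M$ lonely arcs, of which there are at most $2n/M$.
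\end{itemize}
Then $|B|\le n/\Lambda^2$. Let $\D_0$ be the digraph on $V\setminus B$ formed by the kept arcs that are not lonely.

Suppose that $\D_0$ has a nonempty subdigraph with all out-degrees greater than $2M$. Every graph has an orientation in which each vertex $v$ has out-degree at least $\lfloor\deg(v)/2\rfloor$. Applying this to the pairs of opposite arcs, we can delete one arc from each pair and keep all out-degrees at least $M$. Since $\Lambda^5\ln d\le M^{1.1}$, Lemma \ref{lem:cycle} with $G'=G-B$ gives a cycle $C$ that can be rotated. Its colors are medium, so they lie in $\{s+1,\dots,k_0\}$.

Among any $k_0$ consecutive arcs of $C$ one is improving. So at least $|C|/k_0$ vertices $u\in C$ are heads of improving arcs of $C$. These arcs are not lonely and $C$ is induced, so each such $u$ is also the head of an improving arc $(w_u,u)$ with $w_u\notin C$. Let $W$ be the set of the vertices $w_u$.

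Assume that every vertex of $W$ has two neighbors on $C$. Then at least $\max\{2|W|,|C|/k_0\}$ edges join $W$ to $C$, and so $C\cup W$ spans at least $(1+\frac1{4k_0})|C\cup W|$ edges. This contradicts (P1). Hence some $w_u$ has $u$ as its only neighbor on $C$. After we rotate $C$, no neighbor of $w_u$ has color $\sigma(u)$. Giving this color to $w_u$ decreases $\sum_v\sigma(v)$, which contradicts stability.

Thus we can repeatedly remove from $\D_0$ a vertex of out-degree at most $2M$, until nothing is left. List $B$ first, and then the other vertices in order of removal. This ordering is good, so Lemma \ref{lem:count} gives
\begin{equation}\label{eq:order}
\sum_a\omega_at_a\le(\tfrac12+o_d(1))\ln d .
\end{equation}

\paragraph{Colors with $\lambda_a>\Lambda$.}
Let there be $\phi k_0$ such colors. By \eqref{eq:arith}, at most $\sqrt d\ln^5d$ of them have $c_a<\frac12\ln d$. The others, say $\phi'k_0$ in number, are medium. They satisfy $\omega_a\ge\Lambda\ln d/(2k_0)$ and $n/(3k_0)\le|U_a|\le2n/k_0$. The sum of $\pi$ over their classes is at least $\phi'^2n/18$, so the sum of their $t_a$ is at least $\phi'^2k_0/36$. Now \eqref{eq:order} gives $\phi=O(\Lambda^{-1/2})$. By Jensen's inequality and \eqref{eq:arith}, these colors contribute at most $\phi\ln(\phi^{-1}\ln^5d)=o_d(1)$ to the left side of \eqref{eq:geo}.

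\paragraph{Colors with $\lambda_a\le\Lambda$.}
Write $\sum'$ for a sum over these colors. They have $c_a\ge(1-o_d(1))\ln d$, that is, $|U_a|\ge(1-o_d(1))n/k_0$. The medium ones satisfy $\omega_a\ge(1-o_d(1))\lambda_a(\ln d)/k_0$, and the large ones satisfy $\lambda_a=o_d(1)$. So \eqref{eq:order} gives $\frac1{k_0}\sum'\lambda_at_a\le\frac12+o_d(1)$. By Jensen's inequality within each class,
\[
\frac1{k_0}{\sum}'\ln\frac1{t_a}\le\frac{1+o_d(1)}n\sum_{u\in V}\ln\frac1{\pi(u)}\le1+o_d(1).
\]
Finally, $\ln x\le2x-1-\ln2$ for all $x>0$. Taking $x=\lambda_at_a$ and using $\phi=o_d(1)$, we get
\[
\frac1{k_0}{\sum}'\ln\lambda_a\le1-(1+\ln2)+1+o_d(1)=1-\ln2+o_d(1).
\]
The last two paragraphs contradict \eqref{eq:geo}. \qed

\subsection{Proof of Lemma \ref{lem:cycle}}\label{sec:cycle}

Let $r=2\lfloor g/20\rfloor$ and $\Gamma=M^r=n^{2\eta+o(1)}$. Put each vertex of $\D$ in a set $S$ independently with probability $\Gamma^{-0.8}$. Directed walks in $\D$ never backtrack, so those of length less than $g$ are paths.

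Let $P=v_0\dots v_r$ be a directed path. A vertex $z$ is \emph{close} to $P$ if $\D-v_0$ has a directed path of length between $0$ and $r/2$, in either direction, that joins $z$ to a vertex equal or $G'$-adjacent to one of $v_1,\dots,v_r$. At most $4r(2d+1)M^{0.55r}\le\Gamma^{0.56}$ vertices are close to $P$. Call $P$ \emph{clean} if $v_r\in S$ and no other vertex of $S$ is close to $P$.

Fix an arc $(v_0,v_1)$. At least $M^{r-1}$ directed paths of length $r$ begin with it, and their last vertices are distinct. Examine these last vertices one at a time until one of them is found in $S$. Given the outcome, every other vertex is in $S$ with probability at most $\Gamma^{-0.8}$. So the probability that no clean path begins with $(v_0,v_1)$ is at most
\[
\exp(-\Gamma^{0.2}/M)+\Gamma^{0.56-0.8}\le\Gamma^{-0.2}.
\]
This event depends only on the vertices within distance $2r$ of $v_1$ in $G'-v_0$. Since $4r+2<g$, these sets are disjoint for different $v_1$. Hence no clean path starts at $v_0$ with probability at most $\Gamma^{-0.2M}$. This is at most $n^{-2}$, because $\eta M\to\infty$ as $d\to\infty$.

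We may therefore fix $S$ so that $|S|\le2n\Gamma^{-0.8}$ and a clean path $P_x$ starts at every vertex $x$ of $\D$. Following these paths, we find distinct $x_1,\dots,x_m\in S$ such that $P_{x_i}$ ends at $x_{i+1}$, with indices taken modulo $m$. Their concatenation is a closed directed walk of length at most $r|S|\le n^{1-\eta}$.

Consider two positions on this walk whose vertices $v,v'$ are equal or adjacent in $G'$. Say they belong to $P_{x_i}$ and $P_{x_j}$, and are not the first positions of these paths. If $x_i$ lies on $P_{x_j}$, then it is an end of that path, because $P_{x_j}$ is clean. Otherwise the end of $P_{x_j}$ nearer to $v'$ is close to $P_{x_i}$, so it equals $x_{i+1}$.

In both cases $j\in\{i-1,i,i+1\}$. The two positions are thus joined by a stretch of the walk of length at most $2r$. Since $2r+1<g$, they coincide if $v=v'$, and they are consecutive if $v$ and $v'$ are adjacent. So the walk is an induced cycle. \qed

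\section{Conclusions}

For large $d$, moves of sublinear size connect the $k$-colorings of $G(n,d/n)$ up to $d/k=\ln d-\ln\ln d+\ln2-1+o_d(1)$, and immediately beyond this point they do not. This limits every improvement of the block dynamics results in \cite{EHSV} that measures convergence from the worst initial coloring. A local chain that samples throughout the non-reconstruction region must make use of its initial state. We do not know whether some efficiently implementable block dynamics mixes rapidly all the way to our threshold, or whether cycles of length $O(\log n)$ suffice in Theorem \ref{thm:upper}.

\appendix

\section{The Second Moment - Proof of Proposition \ref{prop:Z}}\label{app:Z}

Fix $i$, and write $q=q_i$ and $c=c_i$.

\begin{lemma}\label{lem:cov}
Fix $v\notin V_i$, the corresponding function $f$, and a typical $j$. Let $\rho$ be a distribution on $Q_i^2$ with uniform marginals. Draw $j$ independent pairs from $\rho$, and let $X$ and $Y$ count the colors in the first and second coordinates. Then
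\[
\mathrm{Cov}(f(X),f(Y))\le(1+2\gamma)\,\varphi_{v,i}\,I(\rho)/\ln q .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:Z}]
The multigraph $\GG[V_i]$ has mean degree $qc+o(1)<2(q-1)\ln(q-1)$. By Theorem \ref{thm:cited}, w.h.p.\ $|\Omega_i|\ge e^{-o(n)}A_i$.

The \emph{overlap} of two balanced colorings is the empirical distribution of their pairs of colors. It takes polynomially many values, each within $o(1)$ of some $\rho$ with uniform marginals. W.h.p.\ $V_i$ spans $qc|V_i|/2+o(n)$ edges. Given this number, the expected number of pairs in $\Omega_i^2$ with a given overlap is at most
\[
e^{o(n)}q^{2|V_i|}e^{-I(\rho)|V_i|}\big(1-2/q+\|\rho\|_2^2\big)^{qc|V_i|/2}.
\]
By Theorem \ref{thm:cited} and Markov's inequality, w.h.p.\ the number of such pairs is, for every overlap, at most
\begin{equation}\label{eq:pairs}
e^{o(n)}A_i^2\exp\Big(-\Big(1-(1+o_d(1))\frac c{2\ln q}\Big)I(\rho)|V_i|\Big).
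\end{equation}

Condition on a multigraph $\GG[V_i]$ with these properties, and on the number of edges from each $v\notin V_i$ to $V_i$. The endpoints of these edges in $V_i$ are independent and uniform. Each weight has mean $1$ under a uniform multinomial law, and only finitely many $j$ are typical. So $\E W_i(\sigma)=e^{o(n)}$ for balanced $\sigma$, and $\E Z_i\ge e^{-o(n)}A_i$.

In the setting of Lemma \ref{lem:cov} we have $\E[w_{v,i}(X)w_{v,i}(Y)]=1+(1+o_d(1))\mathrm{Cov}(f(X),f(Y))$. By the lemma and \eqref{eq:cost}, a pair $\sigma,\tau$ whose overlap is within $o(1)$ of $\rho$ satisfies
\[
\E[W_i(\sigma)W_i(\tau)]\le\exp\Big(o(n)+(1+3\gamma)\frac{ce^{-\kappa}}{2\ln q}I(\rho)|V_i|\Big).
\]
Together with \eqref{eq:pairs} and \eqref{eq:slack}, this gives $\E Z_i^2\le e^{o(n)}A_i^2$. By the Paley--Zygmund inequality, $Z_i\ge e^{-o(n)}A_i$ with probability at least $e^{-o(n)}$.

Resampling the edges of one vertex $v\notin V_i$ changes $\ln Z_i$ by at most $\ln(2L)$. By the bounded differences inequality, a deviation of $\ln Z_i$ from its mean by any fixed multiple of $n$ has probability $e^{-\Omega(n)}$. Hence $\ln Z_i\ge\ln A_i-o(n)$ w.h.p.
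\end{proof}

\subsection{Proof of Lemma \ref{lem:cov}}

Call a color $b$ \emph{heavy} if $\rho_{ab}\ge(1-\gamma)/q$ for some $a$. The column of a heavy color contributes at least $((1-\gamma)\ln q-\ln2)/q$ to $I(\rho)$, and every column contributes a nonnegative amount. Also $\Pr[Y_b<r]\le(1+o_d(1))\varphi_{v,i}/q$, where $r=r(v,i)$. Therefore
\begin{equation}\label{eq:heavy}
\Pr[Y_b<r\text{ for some heavy }b]\le(1+1.5\gamma)\,\varphi_{v,i}\,I(\rho)/\ln q .
\end{equation}
Let $\hat f(y)$ be the indicator that $y_b<r$ for some $b$ that is not heavy.

Write $\rho_{ab}=q^{-2}+\alpha_{ab}$. The matrix $\alpha$ has zero row and column sums. Pinsker's inequality gives $\|\alpha\|_1^2\le2I(\rho)$. Since all entries of $\rho$ are at most $1/q$, we also have $\|\alpha\|_2^2\le2I(\rho)/q$.

For $t\in[0,1]$, let $\psi(t)=\E[f(X)\hat f(Y)]$ when the pairs are drawn from $\rho^t=q^{-2}+t\alpha$. Then $\psi(0)\le p_j^2$. Let $X',Y'$ be the counts from $j-1$ pairs, and $X'',Y''$ the counts from $j-2$ pairs. We have
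\[
\psi'(0)=j\sum_{a,b}\alpha_{ab}\,\E f(X'+e_a)\,\E\hat f(Y'+e_b)=0,
\]
because $\E f(X'+e_a)$ does not depend on $a$. Next, put
\[
\partial_{aa'}f(x)=f(x+e_a+e_{a'})-f(x+e_a)-f(x+e_{a'})+f(x).
\]
As the row and column sums of $\alpha$ vanish,
\[
\psi''(t)=j(j-1)\sum_{a,b,a',b'}\alpha_{ab}\alpha_{a'b'}\,\E\big[\partial_{aa'}f(X'')\,\partial_{bb'}\hat f(Y'')\big].
\]
The product inside the expectation is at most $4$ in absolute value. It vanishes unless $X''_a,X''_{a'},Y''_b,Y''_{b'}\le1$ and neither $b$ nor $b'$ is heavy.

For $s\in[1,2]$, a set of pairs with $\rho^t$-mass at least $s/q$ is hit at most twice with probability $O(c^2e^{-sc})$. If $a\ne a'$ or $b\ne b'$, we apply this to two rows or two columns, with $s=2$. Otherwise we apply it to the union of row $a$ and column $b$, with $s=1+\gamma$, which is allowed because $b$ is not heavy. This gives
\[
|\psi''(t)|\le O(q^2c^4)\big(e^{-2c}\|\alpha\|_1^2+e^{-(1+\gamma)c}\|\alpha\|_2^2\big)\le O(c^4)\big(qe^{-c}+e^{-\gamma c}\big)\,qe^{-c}I(\rho).
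\]
Since $qe^{-c}=O(1/L)$ and $qe^{-c}\le\varphi_{v,i}$, we conclude that $\psi(1)\le p_j^2+o_d(1)\varphi_{v,i}I(\rho)/\ln q$. Finally, $\E[f(X)f(Y)]$ is at most $\psi(1)$ plus the probability in \eqref{eq:heavy}. \qed

\section{Local Structure - Proof of Proposition \ref{prop:live}}\label{app:live}

\subsection{The limiting tree}

For $a\in Q_i$, define $y^*_a\in\mathbb R^k$ as follows: $y^*_{aa}=0$, $y^*_{ab}=c_iq_i/(q_i-1)$ for the other $b\in Q_i$, and $y^*_{ab}=c_{i'}$ for $b\in Q_{i'}$ with $i'\ne i$. For $x\in\mathbb N^k$, let $w_a(x)=\prod_{i'\ne i}w_{v,i'}(x|_{Q_{i'}})$, where $v$ is any vertex of $V_i$. Let $\nu_a$ be the law with density $w_a$ with respect to $\Po(y^*_a)$. The weights are symmetric within each palette and preserve the law of each palette total. So $\nu_a$ is a probability law with mean $y^*_a$.

Let $\mathcal T$ be the following random colored tree. The root has color $a\in Q_i$ with probability $c_i/d$, and its numbers of children of each color have law $\nu_a$. Any other vertex, of color $a$ and with a parent of color $b$, has children $x$ with probability $(x_b+1)\nu_a(x+e_b)/y^*_{ab}$. This law has density $w_a(x+e_b)$ with respect to $\Po(y^*_a)$.

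The \emph{$t$-view} of a vertex is the colored tree of non-backtracking walks of length at most $t$ that start from it. It determines whether the vertex lies in $F_t$. So Proposition \ref{prop:live} follows from the next two lemmas.

\begin{lemma}\label{lem:local}
For fixed $t$ and $\sigma\sim\mu$, the empirical distribution of the $t$-views in $(\GG,\sigma)$ converges in probability to the law of the $t$-view of the root of $\mathcal T$.
\end{lemma}

\begin{lemma}\label{lem:tree}
For every $t\ge1$, the root of $\mathcal T$ lies in $F_t$ with probability at least $1-3L^{-1/2}$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:local}}

We first show that
\begin{equation}\label{eq:schur}
\E[w_a(\Po(y))]\le1\qquad\text{for every mean vector }y .
\end{equation}
Condition on the palette totals. It suffices to check that the uniform multinomial law maximizes the probability that all counts are at least $r$. For $m\ge2r$, the derivative of $\Pr[r\le\mathrm{Bin}(m,x)\le m-r]$ in $x$ is
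\[
m\tbinom{m-1}{r-1}(x(1-x))^{r-1}\big((1-x)^{m-2r+1}-x^{m-2r+1}\big),
\]
so this probability is largest at $x=1/2$. Hence averaging two cell probabilities never decreases the probability that all counts are at least $r$. Repeated averaging proves \eqref{eq:schur}.

Let $\mathcal G$ be the event that $\GG$ has at most $dn$ edges and each $V_i$ spans $q_ic_i|V_i|/2\pm n^{2/3}$ edges. Let $\Phi=\sum_i\frac12q_ic_i|V_i|\ln\frac{q_i}{q_i-1}$. For a labeling $\sigma$ that maps each $V_i$ to $Q_i$ in a balanced way, define the measure
\[
\mathbb Q_\sigma[\mathcal A]=e^{\Phi}\,\E\Big[\prod_iW_i(\sigma_i)\cdot\mathbf 1\{\sigma\text{ is proper},\ \mathcal G,\ (\GG,\sigma)\in\mathcal A\}\Big].
\]
By Proposition \ref{prop:Z}, for $\sigma\sim\mu$ we have $\Pr[(\GG,\sigma)\in\mathcal A]\le o(1)+e^{o(n)}\max_\sigma\mathbb Q_\sigma[\mathcal A]$. So it suffices to show that any fixed deviation in the frequency of a given view has $\mathbb Q_\sigma$-measure $e^{-\Omega(n)}$.

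Apply Lemma \ref{lem:decouple} to the color classes $P_a$ of $\sigma$, and let $\Psi(m)=\frac12\sum_a|P_a|D(y_a\|\bar y)$. By \eqref{eq:schur}, every event $\mathcal A$ that depends only on the profiles satisfies
\[
\mathbb Q_\sigma[\mathcal E_m\cap\mathcal A]\le e^{\Phi-\Psi(m)+o(n)}\,{\Pr}_y[\mathcal A].
\]
Under $\Pr_y$ the profiles are independent, and those of color $a$ have density proportional to $w_a$ with respect to $\Po(y_a)$.

On $\mathcal G$, the mean of $y_{ab}$ over distinct $a,b\in Q_i$ is $c_iq_i/(q_i-1)+o(1)$. Also $y_{aa}=0$, and $\bar y_b=c_i+o(1)$ for $b\in Q_i$. By strict convexity of $D$, under these constraints $\Psi/n$ is asymptotically minimized at $y=y^*$ and nowhere else. Substitution shows that the minimum of $\Psi$ is $\Phi+o(n)$. There are polynomially many $m$. So $\mathbb Q_\sigma$ has total mass at most $e^{o(n)}$, and any fixed deviation of $y$ from $y^*$ has mass $e^{-\Omega(n)}$.

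As $y\to y^*$, the law of a profile of color $a$ under $\Pr_y$ tends to $\nu_a$. By Hoeffding's inequality, any fixed deviation in the frequency of a given profile also has mass $e^{-\Omega(n)}$. Thus, outside a set of mass $e^{-\Omega(n)}$, the empirical law of the profiles in each class $a$, and its mean, are as close as we like to $\nu_a$ and $y^*_a$.

Given the profiles, the weights are constant. The edges between two classes then form a uniform matching of half-edges, independently for each pair of classes. Exploring from a random vertex, we find that the expected frequency of each view is close to its probability in $\mathcal T$. Switching two edges changes the number of vertices with a given view by a bounded amount. So Azuma's inequality bounds the conditional probability of a fixed deviation by $e^{-\Omega(n)}$. \qed

\subsection{Proof of Lemma \ref{lem:tree}}

Let $K=\ln^3d$, and let $u$ be a non-root vertex whose color and whose parent's color are given. Its numbers of children in different palettes are independent, and within a palette their law has density at most $2$ with respect to the Poisson law. Since $ke^{-c_i}\le H$, for every $m\ge0$ we have
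\begin{equation}\label{eq:children}
\sum_{b\ne\sigma(u)}\Pr[u\text{ has exactly $m$ children of color }b]\le2H(2\ln d)^m/m!\,.
\end{equation}

Call $u$ \emph{deficient} if its degree exceeds $2d$, or it has no child of some color $b\ne\sigma(u)$, or it has exactly one child of some color whose tier is at least its own. This has probability at most $K/L$, for the following reasons.
\begin{itemize}
\item The degree exceeds $2d$ with probability exponentially small in $d$.
\item The palettes of $u$ and of its parent each cause deficiency with probability $O(L^{-1}\ln d)$.
\item Any other palette $Q_i$ has an atypical total with probability at most $\exp(-q_i^{1/4})$. When the total is typical, an unmet demand has weight at most $2/L$. So the palette causes deficiency with probability $O(L^{-2}\ln d)$.
\end{itemize}

By the rank of $u$ we mean the rank of the edge from $u$ to its parent, which depends only on the subtree of $u$. Let $p_t(s,h)$ be the largest probability that this rank is at least $s$ at time $t$, over the colors of $u$ in tier $h$ and all colors of the parent. Let $\bar p_t(s)=\max_hp_t(s,h)$ and $x=L^{-1/2}$. We show by induction on $t$ that $\bar p_t(R)\le x$. This is trivial for $t=0$.

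Suppose that $u$ is not deficient and has rank at least $s\ge1$ at time $t+1$. Then for some color $b$ one of two things happens at time $t$. Either $u$ has a single child of color $b$, which is in a lower tier and has rank at least $s-1$. Or $u$ has $m\ge2$ children of color $b$, of which one has rank at least $s-1$ and the others have rank $R$.

We have $\sum_{m\ge2}2H\frac{(2\ln d)^m}{m!}mx^{m-1}\le Kx$. Write $p=p_{t+1}$, and recall that $p_t\le p$. By \eqref{eq:children} and the independence of the subtrees,
\[
p(s,h)\le K/L+K\max_{h'<h}p(s-1,h')+Kx\,\bar p(s-1),
\]
where the maximum is zero for $h=1$. Induction on $h$ gives $p(s+h,h)\le hK^h(1/L+x\bar p(s))$. Put $K'=HK^H$. Taking $s=0$ and then $s=H$, we get
\[
\bar p(H)\le2K'x,\qquad\bar p(2H)\le3K'^2/L\le x,
\]
since $L$ exceeds every fixed power of $\ln d$. This completes the induction on $t$.

By the definition of the offspring law, a root of color $a$ is the tail of at most $x\sum_by^*_{ab}=xd$ dead edges in expectation. If it is not in $F_t$, then it has degree less than $d/2$ or it is the tail of at least $d/2$ dead edges. Its degree is $\Po(d)$, so this has probability at most $3x$. \qed

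\section{Proof of Lemma \ref{lem:count}}\label{app:count}

We work in $\GG$, and we may assume that it has at most $dn$ edges. Given $\sigma$, $\pi$ and $B$, give each vertex of color $a\le k_0$ the \emph{type} $(a,l)$, where $l=0$ if the vertex is in $B$ and $l$ is its level otherwise. The remaining vertices get no type. There are $d^{(1+o_d(1))n}$ assignments of types.

For $v\notin B$, let $c^+_a(v)$ be $d/n$ times the number of vertices in $U_a\setminus B$ of higher level than $v$, and let
\[
\omega(v)=\sum_{a\text{ medium}}\omega_a\,c_a^+(v)/c_a\le\Lambda\ln d .
\]
These numbers depend only on the types. Now $n\sum_a\omega_at_a$ is the sum of $\omega_{\sigma(u)}/|U_{\sigma(u)}|$ over the pairs $(v,u)$ with $\pi(v)\le\pi(u)$ and $\sigma(u)$ medium. Each term is $O(\Lambda\ln d/n)$, and only $O(n^2/\Lambda^2)$ pairs meet $B$ or lie within one level. Hence
\begin{equation}\label{eq:sumomega}
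\sum_{v\notin B}\omega(v)\ge n\sum_a\omega_at_a-o_d(1)\,n\ln d .
\end{equation}

Fix an assignment of types. We bound the probability that the classes $U_a$ are independent and that every $v\notin B$ satisfies one of the two conditions of Definition \ref{def:good}. Given $\xi$, these conditions depend only on the profile of $v$ with respect to the types. So we apply Lemma \ref{lem:decouple} to the nonempty types, with $m$ equal to zero between types of the same color, and then average over $\xi$.

A vertex of color $b$ with mean vector $y$ has $D(y\|\bar y)=c_b+D'$, where $D'\ge0$ is the contribution of the other colors. By the Cauchy--Schwarz inequality, the terms $c_b$ contribute to the exponent
\begin{equation}\label{eq:proper}
\frac d{2n}\sum_{b\le k_0}|U_b|^2\ge(\tfrac12-o_d(1))\,n\ln d .
\end{equation}
We claim that for every $v\notin B$ and every $y$, when the profile of $v$ is $\Po(y)$,
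\begin{equation}\label{eq:vertex}
e^{-D'/2}\,\Pr[v\text{ satisfies condition 1 or 2}]\le\exp\big(-(1-o_d(1))\,\omega(v)+o_d(1)\ln d\big).
\end{equation}

This is trivial if $D'>2\Lambda\ln d$, so assume otherwise. For a medium color $a\ne b$, let $z_a$ be the sum of $y$ over the types of color $a$. Let $z_a^+$ be the sum over those that are outside $B$ and of higher level than $v$. By convexity, color $a$ contributes at least $\max\{D(z_a\|c_a),D(z_a^+\|c_a^+(v))\}$ to $D'$. We use below that $D(z\|c)\ge\min\{1,(z-c)^2\}/(4\ln d)$ for $c\le\frac32\ln d$.

Different colors give active arcs from $v$ independently. Color $a$ gives one with probability $\omega_a(z_a/c_a)e^{c_a-z_a}$. It gives one of the kind counted in condition 2 with probability $\omega_a(z_a^+/c_a)e^{c_a-z_a}$.

\paragraph{Condition 1.}
A color with $z_a\ge c_a-1$ gives an active arc with probability at most $e\omega_a$. There are $O(\Lambda\ln^2d)$ other colors. Among them, $O(\Lambda)$ have $z_a<\frac14\ln d$, since each of these contributes at least $\frac1{16}\ln d$ to $D'$. The rest give an arc with probability at most $d^{-1/4}\ln d$ each. So the expected number of active arcs is at most $3\Lambda\ln d$. By the Chernoff bound, condition 1 has probability at most $\exp(-\Lambda^2\ln d)\le e^{-\omega(v)}$.

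\paragraph{Condition 2.}
For all but $O(\Lambda\ln^4d)$ medium colors, both $|z_a-c_a|$ and $|z_a^+-c_a^+(v)|$ are at most $1/\ln d$. As $\omega_a\le\Lambda(\ln d)/k_0$, the number of arcs counted in condition 2 has mean at least $\omega(v)-O(\Lambda)$. For any $\beta>0$, the probability that this number is at most $3M$ is therefore at most
\[
\exp\big(3\beta M-(1-e^{-\beta})\omega(v)+O(\Lambda)\big).
\]
Taking $\beta=(\ln\ln d)^{1/4}$ proves \eqref{eq:vertex}.

\medskip
Combine \eqref{eq:proper} and \eqref{eq:vertex}, and sum over the polynomially many $m$. The probability for our fixed assignment of types is at most
\[
\exp\Big(-(\tfrac12-o_d(1))\,n\ln d-(1-o_d(1))\sum_{v\notin B}\omega(v)\Big).
\]
A union bound over the $d^{(1+o_d(1))n}$ assignments shows that w.h.p.\ every coloring with a good ordering has $\sum_{v\notin B}\omega(v)\le(\frac12+o_d(1))n\ln d$. The lemma now follows from \eqref{eq:sumomega}. \qed

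\end{document}
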